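# An Area Law for Least-Cost Interventions on the Linear Threshold Model in Bounded-Degree Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-cost influence problem for the linear threshold model on the directed configuration model. A planner who knows only the network statistics can design an intervention by a linear program built on a mean-field map $\phi$. We ask how much less a planner who knows every link has to pay. We assume that degrees and nonzero costs lie between $1$ and a constant $K$, and that the mean degree is at least $1+1/K$. Let $\mathcal A$ be the area of the region below the diagonal and above the graph of $\phi$. We prove that, with high probability, the least cost per agent of a complete cascade lies between $\mathcal A/\log^2(1/\mathcal A)$ and $\mathcal A+o(1)$, up to factors depending only on $K$. The value of the linear program is instead governed by a weighted height of the same region. Consequently, up to logarithmic factors, full knowledge can reduce the cost of a complete cascade at most to its cube, and every exponent between $1$ and $3$ occurs on $3$-regular networks. The area bounds extend to partial cascades, with the tolerance changed by a constant factor.

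## 1. Introduction

In the linear threshold model (LTM) of Granovetter (1978), an agent takes up a behavior as soon as enough of the agents it observes have done so. Since Kempe et al. (2003), a large literature has asked how a planner should spend resources to set off a cascade. In target set selection (Chen, 2009), the planner looks for a smallest set of seeds. In the least-cost influence problem (LCIP), the planner may also lower thresholds partially (Cordasco et al., 2015; Günneç et al., 2020). Both problems are NP-hard. Como et al. (2026) recently recast the LCIP as an optimization over activation orders, obtaining bounds for general graphs and exact solutions for special topologies.

On large random networks, cascades started from random seeds are described by a scalar map $\phi$ (Amini, 2010; Lelarge, 2012; Rossi et al., 2019). Messina et al. (2024) use this map to choose seeds from the network statistics alone. Cianfanelli et al. (2026) extend the method to the LCIP and obtain a linear program whose size does not depend on the number of agents. Their optimality guarantee compares statistical interventions with one another. It gives no lower bound for the LCIP itself, in which the planner may exploit the wiring.

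The gap between informed and uninformed planners has been studied in special cases. For undirected Erdős–Rényi graphs with large mean degree $d$ and a fixed common threshold $r\ge2$, Feige et al. (2017) prove that the best seed set is smaller by a factor of order $\log d$ than the critical random set of Janson et al. (2012). Guggiola and Semerjian (2015) give cavity-method predictions for undirected random regular graphs. For epidemic-type diffusion, Akbarpour et al. (2018) show that a few additional random seeds can compensate for ignorance of the network. We know of no earlier result giving the order of the optimal cost for general joint distributions of degrees and thresholds.

In this paper, we find that order up to a squared logarithm on the directed configuration model. We assume that degrees and nonzero costs lie in $[1,K]$ and that the mean degree is at least $1+1/K$. For complete cascades, the relevant quantities are
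$$
\mathcal A=\int_0^1 (z-\phi(z))_+\,\mathrm dz,\qquad \mathcal H=\sup_{0\le z<1}\frac{(z-\phi(z))_+}{1-z}.
$$
Up to factors depending only on $K$, the statistical planner pays $\mathcal H$ per agent, whereas with high probability the informed planner pays between $\mathcal A/\log^2(1/\mathcal A)$ and $\mathcal A+o(1)$ (Theorem 1). Thus the linear program is optimal up to a logarithmic factor when $\phi$ stays below the diagonal over a wide interval, and it can be far from optimal when the obstruction is narrow. The lower bound applies to all interventions, however they are computed. The upper bound is attained in linear time.

The lower bound starts from a first-moment count in the spirit of the entropy inequalities of Backhausz and Szegedy (2018). Used directly, this count yields only $\mathcal A^2/\log(1/\mathcal A)$. The main new step is to apply it to the *difference* between the planner's activation times and those of a randomly seeded cascade, and to prove that this difference is small. The underlying contraction is a quantitative form of the bivariate uniqueness of Aldous and Bandyopadhyay (2005), which Martin and Stasiński (2020) studied for minimax recursions. The upper bound pays only for seeds that start long avalanches, an idea that Feige et al. (2017) use with large connected components. We implement it in a way that preserves the independence behind the mean-field recursion.

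The rest of the paper is arranged as follows. Section 2 defines the two intervention problems, and Section 3 introduces the area and the height. Sections 4 and 5 develop the lower and upper bounds. Section 6 gives the main theorem and the extremal examples, and Section 7 concludes.

**Notation.** We write $x_+=\max\{x,0\}$, and $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $K$. Logarithms are natural. For a probability distribution $P$, the expectation of $f$ is $Pf$, and $\mathrm{KL}$ denotes relative entropy. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We put $\Lambda(x)=x/\log^2(2+1/x)$ and $\Lambda(0)=0$.

## 2. Model and intervention problems

A network is a directed multigraph $(\mathcal V,\mathcal E,\theta,\lambda)$ with $n$ nodes and $l$ links, where link $e$ has tail $\theta(e)$ and head $\lambda(e)$. The *children* of a node are the heads of its out-links, counted with multiplicity.

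### 2.1 Agent types and random networks

Each node $i$ has a type $\omega_i$ in a finite set $\Omega$. A type $w$ specifies an in-degree $d_w$, an out-degree $k_w$, a threshold $r_w\in\{0,\dots,k_w\}$, and a non-decreasing cost function $c_w$ with $c_w(0)=0$. We write $\rho_i=r_{\omega_i}$. The total in- and out-degrees both equal $l$, and the empirical type distribution converges as $n\to\infty$ to a distribution $p$, called the *statistics*. Let $\bar d=\sum_wp_wd_w=\sum_wp_wk_w$. The following assumption is in force throughout.

**Assumption 1.** For an integer $K\ge2$, we have $\bar d\ge1+1/K$ and, for every type $w$,
$$
1\le d_w,k_w\le K,\qquad 1\le c_w(\eta)\le K\quad\text{for }1\le\eta\le r_w .
$$

This covers linear costs $c_w(\eta)=\eta$ and unit seeding costs. Define $q_w=p_wd_w/\bar d$ and $\tilde q_w=p_wk_w/\bar d$. Both are at least $p_w/K$. Since $\bar d\ge 1+1/K$, each of the events $k_w\ge2$ and $d_w\ge2$ has $p$-probability at least $K^{-2}$. Hence
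$$
\sum_{w:\,k_w\ge2}q_w\ge K^{-3},\qquad \sum_{w:\,d_w\ge2}\tilde q_w\ge K^{-3}. \tag{1}
$$

**Definition 1.** Give each node $i$ a set of $k_{\omega_i}$ out-links and $d_{\omega_i}$ *slots*, and number all links and all slots. A *wiring* is a bijection between links and slots. The head of a link is the owner of its slot. The *configuration model* is the network with a uniformly random wiring.

Cianfanelli et al. (2026) condition on the absence of self-loops. With bounded degrees this event has probability bounded away from zero, so our w.h.p. statements also hold in their model.

We use the standard local limit of the configuration model. It is a tree whose root has type distribution $p$, and in which every node has the in- and out-degrees prescribed by its type. A newly discovered node has an independent type, with distribution $q$ if it is the head of the discovering link and $\tilde q$ if it is the tail. Nodes may also carry i.i.d. marks.

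The average over nodes of a bounded function of the marked neighborhood of fixed radius converges in probability to its expectation at the root. Indeed, the neighborhoods of two uniform nodes converge to independent copies of the tree, so Chebyshev's inequality applies. For averages over heads of links, the root type has distribution $q$.

### 2.2 The informed planner

An intervention is an integer vector $h$ with $0\le h_i\le\rho_i$, and its cost is $\sum_ic_{\omega_i}(h_i)$. All agents start in state $0$. Agent $i$ is in state $1$ at time $t+1$ if and only if at least $\rho_i-h_i$ of its children are in state $1$ at time $t$. For $\epsilon\in[0,1]$, let $n\,\mathrm{OPT}_\epsilon$ be the least cost of an intervention under which at least $(1-\epsilon)n$ agents are in state $1$ at time $n$. This is a function of the wiring.

For $B\subseteq\mathcal V$, let $\Phi(B)$ be the set of nodes $i$ with at least $\rho_i$ children in $B$. Let $\mathrm{cl}(S)$ be the smallest set $B\supseteq S$ with $\Phi(B)\subseteq B$.

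**Remark 1.** An intervention with support $S$ costs between $|S|$ and $K|S|$. It activates a subset of $\mathrm{cl}(S)$, and all of $\mathrm{cl}(S)$ if $h_i=\rho_i$ on $S$. Up to a factor $K$, therefore, $n\,\mathrm{OPT}_\epsilon$ is the least size of a set $S$ with $|\mathrm{cl}(S)|\ge(1-\epsilon)n$.

### 2.3 The statistical planner

Let $\varphi_{kr}(z)=\mathbb P(\mathrm{Bin}(k,z)\ge r)$. The mean-field map and its deficit are
$$
\phi(z)=\sum_wq_w\varphi_{k_wr_w}(z),\qquad g(z)=z-\phi(z).
$$
The polynomial $g$ has degree at most $K$, and $g(0)\le0=g(1)$. Differentiation gives
$$
\varphi_{kr}'(z)=k\,\mathbb P(\mathrm{Bin}(k-1,z)=r-1),\qquad 0\le\phi'\le K,\qquad|\phi''|\le K^2. \tag{2}
$$

A statistical intervention specifies the fraction $\xi_w(\eta)\ge0$ of all agents that have type $w$ and receive reduction $\eta$, where $\sum_{\eta=0}^{r_w}\xi_w(\eta)=p_w$. Put
$$
\psi_\xi=\sum_{w,\eta}\xi_w(\eta)\varphi_{k_w,r_w-\eta},\qquad
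\phi_\xi=\frac1{\bar d}\sum_{w,\eta}\xi_w(\eta)d_w\varphi_{k_w,r_w-\eta},
$$
and $z_\xi=\min\{z\in[0,1]:\psi_\xi(z)\ge1-\epsilon\}$. For $\epsilon>0$, the problem of Cianfanelli et al. (2026) has value
$$
\mathrm{LP}_\epsilon=\inf\Big\{\sum_{w,\eta}\xi_w(\eta)c_w(\eta)\ :\ \phi_\xi(z)>z\ \text{ for all }z\in[0,z_\xi]\Big\}.
$$
Their Proposition 1 implies that $\mathrm{OPT}_\epsilon\le\mathrm{LP}_\epsilon+o(1)$ w.h.p. We define $\mathrm{LP}_0$ as the monotone limit of $\mathrm{LP}_\epsilon$ as $\epsilon\downarrow0$.

## 3. Area and height of the deficit

For $0\le\epsilon<1$, let
$$
\mathcal A(\epsilon)=\int_0^{1-\epsilon}g(z)_+\,\mathrm dz,\qquad
\mathcal H(\epsilon)=\sup_{0\le z<1-\epsilon}\frac{g(z)_+}{1-z}.
$$
Both are set to zero for $\epsilon\ge1$. Our first result identifies the order of the statistical cost.

**Proposition 1.** For every $\epsilon\in[0,1]$,
$$
K^{-2}\,\mathcal H(K\epsilon)\le\mathrm{LP}_\epsilon\le K\,\mathcal H(\epsilon/K).
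$$

*Proof.* See Appendix A. ∎

A *bump* is the closure of a connected component of $\{z\in[0,1]:g(z)>0\}$. There are at most $K$ bumps, and $g$ vanishes at both ends of each. The bound on the degree of $g$ restricts their shape.

**Lemma 1.** Let $I=[a,b]\subseteq[0,1]$, with $g(a)=0$ and $g\ge0$ on $I$. Let $W=b-a$ and $H=\max_Ig>0$. Then:

i) $I$ contains an interval $J$ on which $g'\ge0$ and such that $\int_Jg\ge HW/(8K^3)$;

ii) if also $g(b)=0$, then $\sqrt H\le KW$ and $HW\lesssim\int_a^{(a+b)/2}g$, and for $z\in I$,
$$
|g'(z)|\le K^3\sqrt H,\qquad g(z)\le K^3\sqrt H\,(1-z).
$$

*Proof.* See Appendix B. ∎

## 4. A lower bound for the informed planner

Throughout this section, $J=[a,b]\subseteq[0,1-K\epsilon]$ is an interval with $a<b$ on which $g\ge0$ and $g'\ge0$. We show that driving a cascade across $J$ requires a seed density of nearly $\int_Jg$.

### 4.1 Two systems of activation times

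Fix an integer $N\ge1$. Let $\Delta=(b-a)/N$, $z_j=a+j\Delta$, and $\mathcal Z=\{z_0,\dots,z_N\}$. Let $\nu$ be the distribution on $\mathcal Z$ with
$$
\nu(\{z_0,\dots,z_j\})=z_j\qquad(j<N),
$$
and let $\bar z$ be its mean. Write $\mathrm{ord}_r$ for the $r$-th smallest entry of a list, with $\mathrm{ord}_0=a$.

Suppose that $w$ has distribution $q$ and that $u_1,\dots,u_{k_w}$ are independent with distribution $\nu$. Then $\mathrm{ord}_{r_w}(u)\le z_j$ with probability $\phi(z_j)$ for $j<N$. Therefore
$$
\mathbb E\,\mathrm{ord}_{r_w}(u)=\bar z+G,\qquad G:=\Delta\sum_{j<N}g(z_j). \tag{3}
$$

*Times under random seeding.* Give each node independent marks $\tau_i^0$ and $M_i$ in $\mathcal Z$, where $\tau^0_i$ has distribution $\nu$ and
$$
\mathbb P(M_i>z_j)=\frac{1-z_j}{1-\phi(z_j)}=\Big(1+\frac{g(z_j)}{1-z_j}\Big)^{-1}\qquad(j<N).
$$
This defines a distribution because $g$ is non-negative and non-decreasing on $J$. For $t\ge0$, put
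$$
\hat\tau_i^t=\mathrm{ord}_{\rho_i}\big(\tau^t_{\lambda(e)}:\theta(e)=i\big),\qquad \tau_i^{t+1}=\min\{M_i,\hat\tau_i^t\}. \tag{4}
$$
On the limit tree with root type distribution $q$, induction shows that $\tau^t$ at the root has distribution $\nu$ for every $t$. Hence the empirical distribution of $\tau^t_{\lambda(e)}$ over links converges in probability to $\nu$. By (3), the average of $\hat\tau^t_{\lambda(e)}$ converges in probability to $\bar z+G$.

*Times under a given seed set.* For $S\subseteq\mathcal V$, expose the links one at a time. A node $i$ is *active* if $i\in S$ or at least $\rho_i$ of its out-links have been exposed. At each step, take the first unused slot belonging to an active node, or the first unused slot if there is no such slot, and expose the link wired to it.

Let $\sigma_e$ be the least $z_j$, $j<N$, such that $e$ is exposed within $z_jl$ steps. If there is none, let $\sigma_e=b$. The empirical distribution of $\sigma_e$ converges to $\nu$, uniformly in $S$ and in the wiring. Put $\hat\sigma_i=\mathrm{ord}_{\rho_i}(\sigma_e:\theta(e)=i)$. If $|\mathrm{cl}(S)|\ge(1-\epsilon)n$, then
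$$
\hat\sigma_{\lambda(e)}\le\sigma_e\qquad\text{whenever }\lambda(e)\notin S. \tag{5}
$$
Indeed, when the active nodes first run out of unused slots, they include $\mathrm{cl}(S)$. By then at least $l-K\epsilon n\ge bl$ links have been exposed. So if $\sigma_e<b$, the head of $e$ was active before $e$ was exposed, which gives (5). If $\sigma_e=b$, then (5) is trivial.

### 4.2 Near independence and contraction

Label each link $e$ by $(\sigma_e,\tau^t_{\lambda(e)})$, and let $\mu_t$ be the empirical distribution of these labels. The *star* of a node consists of its type and the ordered list of labels of its out-links. Let $P_t$ be the distribution of the star of the head of a uniform link. Let $Q_t$ have the same type marginal as $P_t$, but independent labels with distribution $\mu_t$.

The next lemma shows that no small seed set can make these two distributions very different.

**Lemma 2.** Fix $t\ge0$ and $s\in(0,1]$, and let $\chi=2Ks\log(3/s)$. W.h.p., for all $S$ with $|S|\le sn$ and all functions $f$ from stars to $[-1,1]$,
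$$
|P_tf-Q_tf|\le\chi+2\sqrt{\chi\,Q_tf^2}. \tag{6}
$$

*Proof.* Fix $S$ and the marks. Write $\vec\tau_i=(\tau_i^0,\dots,\tau_i^t)$, and consider the extended labels $(\sigma_e,\vec\tau_{\lambda(e)})$, which lie in a finite alphabet $\mathcal Y$. We count the wirings that produce a prescribed labeling $Y\in\mathcal Y^{\mathcal E}$ with empirical distribution $\mu$.

By (4), $Y$ determines $\vec\tau_i$ for every node $i$. Suppose we are also told the order of exposure within each class $Y^{-1}(y)$. Since $\sigma$ is non-decreasing along the exploration, we then know the order of exposure among all links with any given value of $\vec\tau_{\lambda(e)}$.

This information determines the wiring. At each step, the past determines the next slot and hence its owner $i$. The link wired to that slot must be the first unexposed link whose $\vec\tau$-label is $\vec\tau_i$. Consequently, the probability of $Y$ is at most
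$$
\frac{\prod_{y}(l\mu(y))!}{l!}\le(l+1)^{|\mathcal Y|}\prod_e\mu(Y_e),
$$
by the standard bound on multinomial coefficients (Cover and Thomas, 2006, Section 11.1).

Let $P$ be the distribution of the extended star of a uniform *node* under $Y$. Let $Q$ have the same type marginal and independent labels with distribution $\mu$. Note that $P$ determines $\mu$ and $Q$. If the stars were drawn independently from $P(\cdot\mid\omega_i)$, every labeling with star distribution $P$ would have probability $\exp(n\,\mathrm{KL}(P\|Q))\prod_e\mu(Y_e)$. Hence the sum of $\prod_e\mu(Y_e)$ over these labelings is at most $\exp(-n\,\mathrm{KL}(P\|Q))$.

There are polynomially many choices of $P$ and at most $(3/s)^{sn}$ choices of $S$. A union bound shows that, w.h.p., $\mathrm{KL}(P\|Q)\le2s\log(3/s)$ for all $S$.

Discarding the coordinates $\tau^0,\dots,\tau^{t-1}$ does not increase relative entropy, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. Passing from a uniform node to the head of a uniform link multiplies both distributions by $nd_w/l\le K$. Thus $\sum(\sqrt{P_t}-\sqrt{Q_t})^2\le\chi$. Now (6) follows from the Cauchy–Schwarz inequality and the identity
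$$
P_t-Q_t=(\sqrt{P_t}-\sqrt{Q_t})^2+2\sqrt{Q_t}\,(\sqrt{P_t}-\sqrt{Q_t}).\qquad∎
$$

For a star of type $w$ with labels $(u_1,v_1),\dots,(u_{k_w},v_{k_w})$, define
$$
X=\mathrm{ord}_{r_w}(v)-\mathrm{ord}_{r_w}(u).
$$
On the star of node $i$, this equals $\hat\tau_i^t-\hat\sigma_i$. When the labels are independent, the threshold rule damps discrepancies at a rate proportional to their size.

**Lemma 3.** Let $\mu$ be a distribution on $\mathcal Z^2$ with both marginals equal to $\nu$. Let $Q$ be the star distribution with type marginal $q$ and independent labels with distribution $\mu$. For $D\in\{0,\Delta,\dots,(N-1)\Delta\}$,
$$
Q(|X|-D)_+\le(1-c_*D)\,\mu(|u-v|-D)_+,\qquad c_*:=\frac{2^{-K}}{6K^3}.
$$

*Proof.* For $u,v\in\mathcal Z$,
$$
(|u-v|-D)_+=\Delta\sum_{z\in\mathcal Z,\ z+D<b}\big(\mathbf 1\{u\le z,\,v>z+D\}+\mathbf 1\{v\le z,\,u>z+D\}\big).
$$
Fix $z$ and $z'=z+D<b$, and let $y_0=\mu(u\le z,\,v>z')$. Since the hypotheses are symmetric in $u$ and $v$, it suffices to prove
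$$
Q\big(\mathrm{ord}_{r_w}(u)\le z,\ \mathrm{ord}_{r_w}(v)>z'\big)\le(1-c_*D)\,y_0. \tag{7}
$$
Both sides vanish if $y_0=0$, so assume $y_0>0$.

For $0\le y\le y_0$, consider independent pairs of bits $(x_j,x_j')$ equal to $(1,0)$, $(1,1)$, $(0,1)$, $(0,0)$ with respective probabilities
$$
y,\qquad z-y,\qquad y+D,\qquad 1-z'-y.
$$
At $y=y_0$, this is the distribution of $(\mathbf 1\{u\le z\},\mathbf 1\{v\le z'\})$. For a type $w$, write $k=k_w$ and $r=r_w$, and let
$$
F_w(y)=\mathbb P\Big(\sum_{j\le k}x_j\ge r>\sum_{j\le k}x_j'\Big).
$$
Then $F_w(0)=0$, and the left side of (7) is $\sum_wq_wF_w(y_0)$.

Let $\Sigma$ and $\Sigma'$ be the two sums over $j\le k-1$. Differentiating the distribution of one pair at a time gives
$$
F_w'(y)=k\,\mathbb P(\Sigma=\Sigma'=r-1)\le\min\{\varphi_{kr}'(z),\varphi'_{kr}(z')\}. \tag{8}
$$
In particular, $F_w'\le\bar\varphi_w:=(\varphi_{kr}'(z)+\varphi_{kr}'(z'))/2$.

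We improve this bound when $k\ge2$, $r\ge1$ and $y\le y_0/2$. Note that $y\le z/2$, and put $\delta=2^{-K}D$.

- If $r<k$, condition on bits $x_1,\dots,x_{k-1}$ with sum $r-1$. At least one of them is zero. Each one has $x_j'=1$ with probability at least $1/2$, and each zero has $x_j'=1$ with probability at least $D$. So $\Sigma'\ge r$ with conditional probability at least $\delta$, and $F_w'\le(1-\delta)\varphi_{kr}'(z)$.
- If $r=k$, condition on $\Sigma'=k-1$. Then $x_1=0$ with probability at least $D$, so $F_w'\le(1-\delta)\varphi'_{kr}(z')$.

In either case, (8) gives $(2+\delta)F_w'\le2\bar\varphi_w$, whence $F_w'\le(1-\delta/3)\bar\varphi_w$. Integrating,
$$
F_w(y_0)\le(1-\delta/6)\,\bar\varphi_w\,y_0\qquad\text{if }k_w\ge2.
$$
This also holds if $r_w=0$, since then $F_w=0$.

Finally, $\sum_wq_w\bar\varphi_w\le1$ because $\phi'\le1$ on $J$. Moreover, $\sum_{k_w=1}q_w\bar\varphi_w\le1-K^{-3}$ by (1). Therefore
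$$
\frac1{y_0}\sum_wq_wF_w(y_0)\le\Big(1-\frac\delta6\Big)+\frac\delta6(1-K^{-3})=1-c_*D.\qquad∎
$$

### 4.3 The cost of crossing an interval

We now combine the two lemmas. Near independence allows the contraction to operate, and the contraction reduces the error term in (6).

**Proposition 2.** Let $s\in(0,1]$. Suppose that, with probability not tending to zero, there is a set $S$ with $|S|\le sn$ and $|\mathrm{cl}(S)|\ge(1-\epsilon)n$. Then
$$
\int_Jg\lesssim s\log^2(3/s).
$$

*Proof.* Fix $N$ so large that $\Delta\le s$. By a diagonal argument, we can choose a deterministic sequence of wirings, marks and such sets $S$, with $n\to\infty$, along which the following hold for every $t$:

- inequality (6) is eventually true;
- the two convergence statements following (4) are true;
- $\mu_t$, $P_t$ and $Q_t$ converge.

From now on these symbols denote the limits. They satisfy (6), and both marginals of $\mu_t$ equal $\nu$. In particular, $Q_tX=0$. Define
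$$
m_t(D)=\mu_t(|u-v|-D)_+,\qquad V_t=Q_tX^2,\qquad E_t=\chi+2\sqrt{\chi V_t}.
$$
By (6) and Lemma 3,
$$
P_tX\le E_t,\qquad P_t(|X|-D)_+\le(1-c_*D)\,m_t(D)+E_t. \tag{9}
$$

At most a fraction $Ks$ of the links have their head in $S$. By (5), the limiting average of $\hat\sigma_{\lambda(e)}$ is at most $\bar z+Ks$, while that of $\hat\tau^t_{\lambda(e)}$ is $\bar z+G$. Since $2Ks\le\chi\le E_t$, we obtain
$$
G\le P_tX+Ks\le2E_t. \tag{10}
$$

It remains to bound $E_t$. For a link $e$ with head $i$, the triangle inequality, (5) and $\tau_i^{t+1}\le\hat\tau_i^t$ give
$$
(|\sigma_e-\tau_i^{t+1}|-D)_+\le(|\hat\sigma_i-\hat\tau_i^t|-D)_++(\sigma_e-\hat\sigma_i)+(\hat\tau_i^t-\tau_i^{t+1})+2\cdot\mathbf 1\{i\in S\}.
$$
Average over $e$ and pass to the limit. The terms $\sigma_e$ and $\tau_i^{t+1}$ on the right cancel, as both have mean $\bar z$. By (9),
$$
m_{t+1}(D)\le P_t(|X|-D)_++P_tX+2Ks\le(1-c_*D)\,m_t(D)+3E_t .
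$$
Let $V=\limsup_tV_t$ and $E=\limsup_tE_t=\chi+2\sqrt{\chi V}$. For $D>0$, it follows that
$$
\limsup_{t\to\infty}m_t(D)\le\min\Big\{1,\frac{3E}{c_*D}\Big\}.
$$

Since $|X|\in\{0,\Delta,\dots,N\Delta\}$, we have $X^2\le2\Delta\sum_{j<N}(|X|-j\Delta)_+$. Lemma 3 then gives $V_t\le2\Delta\sum_{j<N}m_t(j\Delta)$. Hence
$$
V\le2\Delta+2\int_0^1\min\Big\{1,\frac{3E}{c_*x}\Big\}\mathrm dx\le4s+\frac{6E}{c_*}\log\frac1s\lesssim E\log\frac3s .
$$
Thus $E\lesssim\chi+\sqrt{\chi E\log(3/s)}$, which implies $E\lesssim\chi\log(3/s)$.

By (10), $G\lesssim s\log^2(3/s)$, with a constant independent of $N$. As $N\to\infty$, $G$ converges to $\int_Jg$. ∎

**Remark 2.** Using only the trivial bound $V_t\le1$ in (10) gives $G^2\lesssim s\log(3/s)$. The estimate on $V$ is what replaces $G^2$ by $G$.

## 5. A local intervention

We now construct seed sets from bounded neighborhoods and i.i.d. marks. A *local set* is a rule that decides whether a node belongs to the set from its marked neighborhood of some fixed radius. A *forward set* is a local set whose rule uses only the types and marks along directed walks leaving the node.

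Let $\pi_p(B)$ and $\pi_q(B)$ be the probabilities that the root of the limit tree lies in $B$ when its type has distribution $p$ and $q$, respectively. Since $p_w\le Kq_w$,
$$
1-\pi_p(B)\le K(1-\pi_q(B)). \tag{11}
$$
If $B$ is forward, the children of the root lie in $B$ independently with probability $\pi_q(B)$, whatever the type and marks of the root.

A pair $(S,B)$ is *admissible* if $S$ is local, $B$ is forward, and $B\subseteq\mathrm{cl}(S)$ on every network. We keep track of $B$ because it has the independence property above, which $\mathrm{cl}(S)$ need not have. The following result advances an admissible pair across a short interval.

**Proposition 3.** Let $0\le a<b<1$, $0<\alpha\le1$ and $\beta>0$ satisfy
$$
b-a\le\beta,\qquad\alpha\le\beta,\qquad\alpha(1-a)\le\beta^2.
$$
Suppose that $|g'(z)|\le\beta$ and $g(z)\le\alpha(1-z)/4$ on $[a,b]$. If $(S,B)$ is admissible and $\pi_q(B)\ge a$, then there is an admissible pair $(S',B')$ with
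$$
\pi_q(B')\ge b,\qquad\pi_p(S')-\pi_p(S)\lesssim\alpha\beta(1-a).
$$

*Proof.* Let $R=\lfloor1/(16K^2\beta)\rfloor$, which may be zero. Using fresh marks, place each node in a set $\Gamma$ of *candidates* with probability $\alpha$.

For a set $A$, call a link from $i$ to $j$ *$A$-pivotal* if $i,j\notin A$ and $i$ has exactly $\rho_i-1$ children in $A$. Let $U_m(A)$ be the set of nodes from which a walk of $m$ such links leads to $\Gamma\setminus A$. In particular, $U_0(A)=\Gamma\setminus A$. Define forward sets
$$
B_0=B,\qquad B_{t+1}=B_t\cup\Phi(B_t)\cup U_R(B_t).
$$

*Step 1: some $B_t$ satisfies $\pi_q(B_t)\ge b$.* Suppose not. On the limit tree, let $A=\bigcup_tB_t$ and $z=\pi_q(A)\in[a,b]$. Membership in $A$ depends only on the tree of descendants, so the independence among children still holds.

On any finite part of the tree, $B_t$ eventually coincides with $A$. Hence $\Phi(A)\subseteq A$ and $U_R(A)\subseteq A$. But $U_R(A)$ is disjoint from $A$, so $U_m(A)$ is empty for all $m\ge R$. Let $U=\bigcup_{m\ge0}U_m(A)$ and $y=\pi_q(U)$.

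Membership of the root in $\Gamma$ is independent of its membership in $\Phi(A)$. Therefore
$$
\pi_q(U_0(A))\le\alpha(1-\phi(z))\le2\alpha(1-z).
$$
A union bound over the children, together with (2), gives $\pi_q(U_{m+1}(A))\le\phi'(z)\,\pi_q(U_m(A))$. Since $\phi'(z)\le1+\beta$ and $(1+\beta)^R\le2$,
$$
y\le4R\alpha(1-z)\le4R\beta^2\le\beta. \tag{12}
$$

Let $F$ be the set of nodes in $\Phi(A\cup U)$ that have at most one child in $U$. A node of $F\setminus A$ has an $A$-pivotal link to $U$, and so belongs to $U$. Thus $F\cup\Gamma\subseteq A\cup U$. By (2),
$$
\pi_q(F)\ge\phi(z+y)-\tfrac12K^2y^2\ge\phi(z)+(1-\beta)y-K^2y^2 .
$$
Membership of the root in $F$ is independent of its membership in $\Gamma$, so
$$
z+y\ge\pi_q(F)+\alpha(1-\pi_q(F))\ge\pi_q(F)+\alpha(1-z-y).
$$
Combining the last two displays and using (12),
$$
g(z)\ge\alpha(1-z)-(\alpha+\beta+K^2y)y\ge\alpha(1-z)(1-8K^2\beta R)\ge\frac{\alpha(1-z)}2 .
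$$
This contradicts the hypothesis on $g$.

*Step 2: the seeds.* Let $T$ be the first index with $\pi_q(B_T)\ge b$. It is deterministic and independent of $n$. If $T=0$, there is nothing to prove.

Otherwise, let $\Gamma^*$ consist of the nodes of $\Gamma\setminus B_0$ at which a walk of $R$ $B_t$-pivotal links ends, for some $t<T$. Put $S'=S\cup\Gamma^*$ and $B'=B_T$. Once $B_t$ is active, activating the last node of such a walk activates the whole walk. By induction, $B_t\subseteq\mathrm{cl}(S')$ for $t\le T$. Hence $(S',B')$ is admissible.

*Step 3: the number of seeds.* Call a link with tail $i$ *open* if, among the other out-links of $i$, at most $\rho_i-1$ point to $B_0$ and at least $\rho_i-1$ point to $B_{T-1}$. Every $B_t$-pivotal link with $t<T$ is open.

In the limit tree, consider the links on directed paths leading to the root. The openness of each is determined by the type of its tail and by the descendant trees of the other children of that tail. These trees are disjoint from one another and from the descendant tree of the root.

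Consequently, given the type, marks and descendants of the root, each in-link of the root starts a Galton–Watson process. A link has a tail of type $w$ with probability $\tilde q_w$. It has $Z=d_w$ offspring if it is open, and $Z=0$ otherwise.

If a link is open, then either exactly $r_w-1$ of the other children lie in $B_0$, or one of them lies in $B_{T-1}\setminus B_0$. Using $\tilde q_wd_w=q_wk_w$ and (2), we get
$$
\mathbb EZ\le\phi'(\pi_q(B_0))+K^2(b-a)\le1+2K^2\beta=:L .
$$
By (1), we also have
$$
K^{-3}\le\mathbb P(Z\ne1)\le2\,\mathbb E(Z-1)_++(1-\mathbb EZ)_+ .
$$

We now derive a form of Kolmogorov's survival estimate. Let $u_j$ be the probability that generation $j$ is nonempty, so that $u_0=1$. The inequality $1-(1-u)^Z\le Zu-(Z-1)_+u^2$ gives
$$
u_{j+1}\le Lu_j-\big(\mathbb E(Z-1)_++(1-\mathbb EZ)_+\big)u_j^2\le Lu_j-\frac{u_j^2}{2K^3}.
$$
Since $L^R\le2$, the numbers $v_j=u_j/L^j$ satisfy $v_{j+1}\le v_j-v_j^2/(4K^3)$ for $j<R$. Taking reciprocals yields $v_R\le4K^3/(R+1)$. Thus $u_R\le8K^3/(R+1)\lesssim\beta$.

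By (11), the root lies in $\Gamma\setminus B_0$ with probability at most $K\alpha(1-a)$. It has between $1$ and $K$ in-links, and it can lie in $\Gamma^*$ only if one of their processes reaches generation $R$. Therefore
$$
\pi_p(\Gamma^*)\le K^2\alpha(1-a)\,u_R\lesssim\alpha\beta(1-a).\qquad∎
$$

Seeding every inactive candidate would cost of order $\alpha(1-a)$. Inspecting the network saves a factor $\beta$, but the cost has to be paid again on each interval. Summing these payments produces the area.

## 6. Optimal cost and extremal examples

We can now state the main result.

**Theorem 1.** There is a constant $C_K$, depending only on $K$, with the following property. Under Assumption 1, for every $\epsilon\in[0,1]$ and $\zeta>0$, w.h.p.
$$
\frac{1}{C_K}\,\Lambda\big(\mathcal A(K\epsilon)\big)\ \le\ \mathrm{OPT}_\epsilon\ \le\ C_K\,\mathcal A\Big(\frac{\epsilon}{2K}\Big)+\zeta .
$$
For fixed $p$, $\epsilon$ and $\zeta$, the upper bound is attained by a randomized algorithm that runs in time linear in $n$.

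*Proof. Lower bound.* Assume that $A:=\mathcal A(K\epsilon)>0$. The intersection of some bump with $[0,1-K\epsilon]$ carries area at least $A/K$. By Lemma 1(i), it contains an interval $J$ as in Section 4 with $\int_Jg\ge A/(8K^4)$.

For $c\in(0,1]$ and $s=c\Lambda(A)$, we have $\log(3/s)\le4\log(3/c)\log(2+1/A)$. Hence
$$
s\log^2(3/s)\le16\,c\log^2(3/c)\,A.
$$
If $c$ is small enough in terms of $K$, the conclusion of Proposition 2 fails. So, w.h.p., no set of at most $sn$ seeds succeeds, and Remark 1 gives $\mathrm{OPT}_\epsilon\ge s$.

*Upper bound.* First let $\epsilon>0$. Consider the bumps that meet $[0,1-\epsilon/K]$. Their left halves lie in $[0,1-\epsilon/(2K)]$. By Lemma 1(ii), their heights $H$ and widths $W$ satisfy
$$
\sum HW\lesssim\mathcal A(\epsilon/(2K)). \tag{13}
$$
If one of them has $4K^3\sqrt H>1$, then $1\lesssim HW$, and seeding every node proves the bound. Assume otherwise. Starting from $(\emptyset,\emptyset)$, we apply Proposition 3 to finitely many consecutive intervals that cover $[0,1-\epsilon/K]$.

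On an interval where $g\le0$, take $\beta=K$ and $\alpha$ arbitrarily small. The seed density added is then arbitrarily small.

For a bump, split its part in $[0,1-\epsilon/K]$ into at most $\lceil W/\sqrt H\rceil\lesssim W/\sqrt H$ intervals $[a,b]$ of length at most $\sqrt H$. On each of them, take
$$
\beta=4K^3\sqrt H,\qquad\alpha=4\max_{z\in[a,b]}\frac{g(z)}{1-z}.
$$
Lemma 1(ii) gives $\alpha\le\beta\le1$ and $|g'|\le\beta$. If $1-a\ge2\sqrt H$, then $1-z\ge(1-a)/2$ on $[a,b]$, so $\alpha(1-a)\le8H$. Otherwise, $\alpha(1-a)\le2\beta\sqrt H$. In both cases $\alpha(1-a)\le\beta^2$.

Proposition 3 therefore applies and adds a seed density $\lesssim\beta^3\lesssim H^{3/2}$. The whole bump adds a density $\lesssim HW$.

By (11) and (13), the final pair $(S,B)$ has $\pi_p(B)\ge1-\epsilon$ and, up to an arbitrarily small additive term, $\pi_p(S)\lesssim\mathcal A(\epsilon/(2K))$. By local convergence, $|S|/n$ and $|B|/n$ converge in probability to these densities. Seeding $S$ and $o(n)$ further nodes thus meets the target, at a cost of at most $K$ per seed.

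For $\epsilon=0$, use this construction with a sufficiently small positive tolerance and then seed all remaining nodes. In every case, $S$ is given by a rule of fixed radius and $\mathrm{cl}(S)$ is computable in linear time, which proves the claim about the running time. ∎

Theorem 1 and Proposition 1 together limit what any planner can gain over the linear program.

**Corollary 1.** Under Assumption 1, w.h.p., $\Lambda(\mathrm{LP}_0^3)\lesssim\mathrm{OPT}_0$.

*Proof.* If there is no bump, then $\mathrm{LP}_0=0$. Otherwise, let $H$ and $W$ be the height and width of the highest bump. Proposition 1 and Lemma 1(ii) give
$$
\mathrm{LP}_0^3\lesssim\mathcal H(0)^3\lesssim H^{3/2}\lesssim HW\lesssim\mathcal A(0).
$$
The function $\Lambda$ is increasing, and multiplying its argument by a constant changes it by at most a constant factor. The claim follows from Theorem 1. ∎

The next result shows that the exponent $3$ cannot be lowered, and that every exponent between $1$ and $3$ occurs.

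**Corollary 2.** Let $\gamma\in[1,3]$, $\delta\in(0,1/2]$ and $\beta=\delta^{(3-\gamma)/2}$. Suppose that all in- and out-degrees equal $3$, that $c_w(\eta)=\eta$, and that the thresholds $1,2,3$ have frequencies
$$
\frac{1-\delta+\beta}{3},\qquad\frac{1-\beta}3,\qquad\frac{1+\delta}3 .
$$
Then $\delta/9\le\mathrm{LP}_0\le3\delta$ and, for an absolute constant $C$, w.h.p.
$$
\frac{\delta^\gamma}{C\log^2(1/\delta)}\le\mathrm{OPT}_0\le C\delta^\gamma .
$$

*Proof.* Assumption 1 holds with $K=3$, and $\delta\le\beta\le1$. A direct computation gives
$$
g(z)=z(1-z)\big(\delta-\beta(1-z)\big).
$$
Hence $\mathcal H(0)=\delta$ and
$$
\mathcal A(0)=\frac{\delta^3}{6\beta^2}\Big(1-\frac{\delta}{2\beta}\Big)\in\Big[\frac{\delta^\gamma}{12},\frac{\delta^\gamma}6\Big].
$$
Apply Proposition 1, and Theorem 1 with $\zeta=\delta^\gamma$. ∎

For $\gamma=3$, the obstruction has width $\delta$, and the statistical planner overpays by a factor of order at least $\delta^{-2}$. So the linear program has no constant approximation ratio, even on $3$-regular random networks.

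For $\gamma=1$, the thresholds are nearly uniform and $g(z)=\delta z^2(1-z)$. Then $\mathcal A(3\epsilon)$ is of order $\delta$ for every $\epsilon\le1/6$. For all these tolerances, complete knowledge of the network and unlimited computation improve on the linear program by a factor of at most $O(\log^2(1/\delta))$.

## 7. Conclusion

We have compared statistical and fully informed interventions for the LTM on directed configuration models satisfying Assumption 1. The statistical cost is governed by a weighted height of the mean-field deficit, and the optimal cost by its area. The statistics alone therefore reveal, up to a squared logarithm and constants depending on $K$, the factor that could be saved on a complete cascade by learning the network.

We have not determined the exact logarithmic correction. Our constants also deteriorate with $K$, and the proofs do not cover unbounded degrees or undirected networks.

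## Appendix A. Proof of Proposition 1

It suffices to consider $\epsilon>0$, since the case $\epsilon=0$ follows by taking limits. We use the union bound $1-\varphi_{kr}(z)\le K(1-z)$.

For the lower bound, let $\xi$ be feasible. Since $1-\phi_\xi\le K(1-\psi_\xi)$, we have $\phi_\xi(z_\xi)\ge1-K\epsilon$. Feasibility and monotonicity then give $\phi_\xi(z)\ge z$ for all $z\le1-K\epsilon$. For these $z$,
$$
g(z)\le\phi_\xi(z)-\phi(z)\le K^2(1-z)\sum_w\sum_{\eta\ge1}\xi_w(\eta).
$$
The last sum is at most the cost of $\xi$, which proves the lower bound.

For the upper bound, set the threshold to zero for a fraction $\alpha$ of every type. Choose $\alpha$ slightly larger than $\mathcal H(\epsilon/K)$ if this number is below $1$, and $\alpha=1$ otherwise. Then $\phi_\xi=\phi+\alpha(1-\phi)$, and so $\phi_\xi(z)>z$ on $[0,1-\epsilon/K]$. This interval contains $[0,z_\xi]$, because $1-\psi_\xi(z)\le K(1-z)$. The intervention is therefore feasible, and it costs at most $K\alpha$. ∎

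## Appendix B. Proof of Lemma 1

Markov's inequality for polynomials states that a polynomial of degree at most $K$, bounded in absolute value by $H$ on an interval of length $W$, has derivative bounded in absolute value by $2K^2H/W$ on that interval (Borwein and Erdélyi, 1995, Section 5.1).

i) Let $b'$ maximize $g$ on $I$, and let $a'$ be the last point before $b'$ at which $g=H/2$. The interval $[a',b']$ splits into at most $K$ intervals on which $g$ is monotone. On one of them, say $J$, the function increases by at least $H/(2K)$. By Markov's inequality, $J$ has length at least $W/(4K^3)$. Since $g\ge H/2$ on $J$, the claim follows.

ii) From $g(a)=g(b)=0$ and $|g''|\le K^2$, we get $H\le K^2W^2/8$. Hence $\sqrt H\le KW$, and $|g'|\le2K^2H/W\le K^3\sqrt H$ on $I$. Integrating from $z$ to $b$ gives $g(z)\le K^3\sqrt H(1-z)$.

Finally, the supremum norms on $[0,1]$ and on $[0,1/2]$ are equivalent on the space of polynomials of degree at most $K$. After an affine change of variable, this gives $H\lesssim\max_{[a,(a+b)/2]}g$. Applying (i) to the left half of $I$ yields $HW\lesssim\int_a^{(a+b)/2}g$. ∎
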